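# Tuning UCB and Thompson Sampling for Gaussian Bandits in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms are tuned by running them on sampled problem instances, and one run at horizon $n$ takes $n$ steps. We show that this cost can be reduced exponentially in $K$-armed bandits with unit-variance Gaussian rewards. We consider fixed-horizon UCB with a confidence width in $[0,1]$, and Gaussian Thompson sampling with a posterior width in $[\gamma_0,1]$ for a constant $\gamma_0>0$. For any list of instances with known means, we find a width whose average expected regret is within a factor $1+\varepsilon$ of the best. This takes $\mathrm{poly}(K,\log n,1/\varepsilon)$ arithmetic and sampling operations per instance, up to a logarithmic confidence factor, and needs no unimodality. The same holds for the Bayes regret under uniformly distributed means. The key is a stability theorem: perturbing the scores of either algorithm adaptively, by $1/\mathrm{poly}(K,\log n,1/\varepsilon)$ standard errors in every round, changes its expected regret by a factor of at most $1+\varepsilon$ on every instance. Our polynomials have high degree, which for Thompson sampling depends on $\gamma_0$.

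## 1 Introduction

In a *stochastic bandit*, an agent chooses repeatedly among arms with unknown mean rewards. Its *regret* is the reward that it loses by not knowing the best arm. The two standard designs are *upper confidence bounds (UCB)* [2] and *Thompson sampling (TS)* [1, 22]. Each has a width that sets how much it explores, and the width suggested by theory is often far from the best.

Hsu et al. [10] proposed choosing the width by *empirical Bayes regret minimization*: sample problem instances, and minimize the average regret on them. They identified the bottleneck, which is that every measurement requires a full run of the bandit algorithm. To save measurements, they assumed that the regret is unimodal in the width. They also observed that the regret appears to be smooth in the width.

Measuring regret by runs is expensive for two reasons. A run has $n$ steps, each of which depends on the previous ones. Moreover, the expected regret can be dominated by rare runs in which the best arm is abandoned [3, 5], and plain simulation must wait for those runs to occur. We remove both costs for Gaussian rewards.

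Our contributions are as follows. First, we prove that UCB and TS are *stable*. Any implementation whose scores are accurate to a small fraction of a standard error has nearly the same expected regret as the exact algorithm. The required fraction depends on $n$ only polylogarithmically, and not at all on the instance. Second, we deduce that the Bayes regret is smooth in the width, in a multiplicative sense and for every prior. So a small grid of widths suffices. Third, we approximate the expected regret on any given instance to relative error $\varepsilon$ in $\mathrm{poly}(K,\log n,1/\varepsilon)$ operations. Finally, we combine these results into a tuning algorithm, `SkipTune`. All results on TS require the width to be at least a fixed constant $\gamma_0>0$.

The main difficulty is the stability of TS. A changed pull changes later posteriors, and so errors feed back. A run passes through $\log n$ time scales, and a constant amplification per scale would already be polynomial in $n$. We show that the errors can be steered away by a change of the reward noise that is statistically almost invisible.

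## 2 Setting

Let $[K]=\{1,\dots,K\}$ and let $\bar\Phi$ be the standard normal upper tail. We write $x=e^{\pm\varepsilon}y$ when $e^{-\varepsilon}y\le x\le e^{\varepsilon}y$.

There are $K\ge2$ arms and $n\ge K$ rounds. A *problem instance* is a vector $\mu\in\mathbb R^K$, with gaps $\Delta_i=\max_j\mu_j-\mu_i$. The $s$-th pull of arm $i$ yields $\mu_i+\xi_{i,s}$, where the $\xi_{i,s}$ are i.i.d. $\mathcal N(0,1)$. Let $B_i(s)=\xi_{i,1}+\dots+\xi_{i,s}$.

The arm pulled in round $t$ is $I_t$, and all agents have $I_t=t$ for $t\le K$. The number of pulls of arm $i$ is $T_i$ at the start of the current round, and $T_i(m)$ after $m$ rounds. The *expected regret* of agent $A$ is $R(A,\mu)=\sum_i\Delta_i\,\mathbb E\,T_i(n)$.

In round $t>K$, agent $A_\gamma$ pulls the arm with the highest *score*
$$\theta_{t,i}=\mu_i+\frac{B_i(T_i)}{T_i}+\frac{\gamma Z_{t,i}}{\sqrt{T_i}},$$
whose first two terms are the average observed reward. We study two families.

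- **UCB:** $Z_{t,i}=\sqrt{2\log n}$ and $\gamma\in\Gamma=[0,1]$. This is the index tuned in [10].
- **TS:** the $Z_{t,i}$ are i.i.d. $\mathcal N(0,1)$ and $\gamma\in\Gamma=[\gamma_0,1]$, for a fixed $\gamma_0>0$.

For a distribution $\mathcal P$ of instances, the *Bayes regret* is $R_\gamma=\mathbb E_{\mu\sim\mathcal P}R(A_\gamma,\mu)$. When $\mathcal P$ is uniform over $S$ sampled instances, $R_\gamma$ is the empirical Bayes regret of [10] with the noise of the runs averaged out.

**Cost model.** We count real arithmetic operations, comparisons, rounding, and evaluations of $\exp$, $\log$ and $\bar\Phi$. A draw from a uniform, (truncated) normal, binomial or hypergeometric distribution also counts as one operation.

**Conventions.** Fix $\varepsilon\in(0,1/2]$ and let $L=C_0\sqrt{\log(n/\varepsilon)}$. Positive constants $c,C$ may change between uses. They are absolute for UCB and depend only on $\gamma_0$ for TS. The constant $C_0$ is large and is chosen last. We write $\mathrm{poly}$ for a quantity that is at most $(KL/\varepsilon)^C$.

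An event is *negligible* if its probability is at most $n^Ce^{-cL^2}$. By the choice of $C_0$, this is below $(\varepsilon/10n)^2$. The *typical event* is
$$|Z_{t,i}|\le L,\qquad |B_i(s)-B_i(s')|\le L\sqrt{|s-s'|}\qquad\text{for all }t\le n,\ i\in[K],\ 0\le s,s'\le4n .$$
Its complement is negligible.

## 3 Stability of the Regret

Consider an agent that may use the history, the current vector $Z_t$, and its own independent randomness. We call it an *$\eta$-approximation* of $A_\gamma$ if, with probability at least $1-\varepsilon/(10n)$, every round $t>K$ satisfies
$$\theta_{t,I_t}+\frac{\eta}{\sqrt{T_{I_t}}}\ \ge\ \theta_{t,j}-\frac{\eta}{\sqrt{T_j}}\qquad\text{for all }j\ne I_t. \tag{1}$$
The scores in (1) are computed from the agent's own history. The errors may be chosen adversarially.

We compare agents by a standard change of measure, in a form that gives relative error.

**Lemma 1.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a process with finitely many steps. Suppose that $W=d\mathbb Q/d\mathbb P$ has one factor per step. Given the past, each factor is one of the following:*

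- *the likelihood ratio of $\mathcal N(u,1)$ to $\mathcal N(0,1)$, with cost $u^2$;*
- *the likelihood ratio of two distributions $q$ and $p$ on $[K]$ with $\max_i|q_i/p_i-1|\le\rho$, with cost $\sum_i(q_i-p_i)^2/p_i$.*

*If $\rho\le\varepsilon/L^3$ and the total cost never exceeds $\rho^2$, then $\mathbb E_{\mathbb Q}X=e^{\pm\varepsilon/2}\,\mathbb E_{\mathbb P}X$ for every random variable $X\in[1,n]$.*

*Proof.* For $|r|\ge1$ and $|rx|\le1/2$, we have $(1+x)^r\le1+rx+Cr^2x^2$. So if $1\le|r|\le1/(2\rho)$, the conditional $r$-th moment of either kind of factor under $\mathbb P$ is at most $\exp(Cr^2\cdot\text{cost})$. For $r=L^2/\varepsilon$, this gives $\mathbb E_{\mathbb P}W^{r+1}\le2$ and $\mathbb E_{\mathbb P}W^{-r}\le2$.

By Markov's inequality, $\mathbb Q(W>e^{\varepsilon/4})$ and $\mathbb P(W<e^{-\varepsilon/4})$ are at most $2e^{-L^2/4}$. Hence each expectation of $X$ is at most $e^{\varepsilon/4}$ times the other, plus $2ne^{-L^2/4}$. The claim follows because $X\ge1$. ∎

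### 3.1 Upper Confidence Bounds

The score of arm $j$ after $s$ pulls is a function $U_j(s)$. For any functions $u=(u_j)_{j\in[K]}$ on $[n]$, let $\tau_j(x)=\min\{s:u_j(s)<x\}$, with $\min\emptyset=\infty$. Let $\Psi_i(u)$ be one plus the number of $m\in[n]$ such that
$$m+1+\sum_{j\ne i}\tau_j\Big(\min_{s\le m}u_i(s)\Big)\le n. \tag{2}$$
The left side increases with $m$, so (2) holds if and only if $\Psi_i(u)>m$. The value $\Psi_i(u)\in[1,n]$ is nondecreasing in $u_i$ and nonincreasing in every other $u_j$.

Fix $i$. Let $U^+$ add $\eta/\sqrt s$ to $U_i(s)$ and subtract it from all other $U_j(s)$. Let $U^-$ do the opposite.

**Lemma 2.** *Almost surely, every run that satisfies (1) has $\Psi_i(U^-)\le T_i(n)\le\Psi_i(U^+)$. In particular, UCB pulls arm $i$ exactly $\Psi_i(U)$ times. If $\eta\le\varepsilon/(KL^4)$, then $\mathbb E\Psi_i(U^+)$ and $\mathbb E\Psi_i(U^-)$ both equal $e^{\pm\varepsilon/2}\,\mathbb E\Psi_i(U)$.*

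*Proof.* Suppose that $m=T_i(n)-1\ge1$, and let $s\le m$ minimize $U_i^+(s)$. When arm $i$ was pulled at count $s$, (1) gave $U_j^+(T_j)\le U_i^+(s)$ for all $j\ne i$. Almost surely these inequalities are strict. So $\tau_j\le T_j(n)$, and (2) holds for $U^+$.

Now let $m=T_i(n)$ and $x=\min_{s\le m}U_i^-(s)$. By (1), arm $j\ne i$ is never pulled at a count where $U_j^-<x$. So $T_j(n)\le\tau_j(x)$, and (2) fails for $U^-$. Taking $\eta=0$ gives the claim about UCB.

Finally, $U^+$ and $U^-$ arise by shifting each $\xi_{j,s}$ by $\pm\eta(\sqrt s-\sqrt{s-1})$. The total cost is at most $K\eta^2(2+\log n)$, and Lemma 1 applies. ∎

### 3.2 Thompson Sampling

This argument does not extend to TS, where the relative rates at which two arms are pulled depend on all other arms. We use feedback instead.

Next to the approximate agent, we run a *shadow* copy of exact TS. When the shadow has pulled arm $i$ an extra $e_i$ times, we tilt its rewards so that its mean estimate drops by a large multiple of $e_i/T_i^{3/2}$. The derivative of the scale-free potential $\sum_i|e_i/T_i|^3$ in $e_i$ is an increasing function of this same quantity. So almost all disagreements between the two runs lower the potential to first order. The tilt is small enough for Lemma 1, and Appendix A proves the following.

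**Lemma 3.** *There is a constant $C$ such that, for $\eta\le(\varepsilon/KL)^C$, an $\eta$-approximation of TS and exact TS have values of $\mathbb E\,T_i(n)$ within a factor $e^\varepsilon$, for every arm $i$.*

For UCB, a failure of (1) changes $\mathbb E\,T_i(n)\ge1$ by at most $\varepsilon/10$. So Lemmas 2 and 3 give our first main result.

**Theorem 4 (Stability).** *There is a constant $C$ such that the following holds for UCB and TS with $\eta=(\varepsilon/KL)^C$. For every $\gamma\in\Gamma$, every $\mu\in\mathbb R^K$, and every $\eta$-approximation $A$ of $A_\gamma$,*
$$R(A,\mu)=e^{\pm\varepsilon}R(A_\gamma,\mu).$$

We fix this $\eta$ from now on. If $|\gamma-\gamma'|\le\eta/L$, then $A_{\gamma'}$ satisfies (1) on the typical event. This proves a form of the smoothness observed in [10].

**Corollary 5.** *For every $\mathcal P$ and all $\gamma,\gamma'\in\Gamma$ with $|\gamma-\gamma'|\le\eta/L$, we have $R_{\gamma'}=e^{\pm\varepsilon}R_\gamma$.*

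## 4 Time-Efficient Tuning

Theorem 4 lets us replace $A_\gamma$ by an agent that rarely updates. Let $\omega=(\eta/6L)^2$. Define *checkpoints* by $s_1=1$ and $s_{l+1}=s_l+\max\{1,\lfloor\omega s_l\rfloor\}$. The number of checkpoints in $[n]$ is $G\le\mathrm{poly}$. The *lazy agent* computes its scores with $T_i$ replaced by the last checkpoint $s\le T_i$.

Since $T_i-s\le\omega s$, on the typical event a lazy score differs from the exact one by at most
$$\frac{L\sqrt{\omega s}}{T_i}+\frac{L\omega\sqrt s}{T_i}+\frac{L\omega}{\sqrt{T_i}}\le\frac{\eta}{2\sqrt{T_i}}. \tag{3}$$
So the lazy agent is an $\eta$-approximation. It depends on the noise only through $KG$ checkpoint values of $B$.

> **Algorithm 1: `SkipTune`**
>
> 1. **Input:** instances $\mu^{(1)},\dots,\mu^{(S)}$, horizon $n$, accuracy $\varepsilon$.
> 2. For each $\gamma$ on a grid of $\Gamma$ with spacing $\eta/L$:
>    - estimate each $R(A_\gamma,\mu^{(j)})$ as in Section 4.1 or 4.2;
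>    - let $\hat R_\gamma$ be the average of the estimates.
> 3. **Output:** the grid point $\hat\gamma$ with the smallest $\hat R_\gamma$.

### 4.1 Evaluating UCB

The values $Y_l=B_j(s_l)/\sqrt{s_l}$ satisfy
$$Y_{l+1}=\sqrt{s_l/s_{l+1}}\,Y_l+\sqrt{1-s_l/s_{l+1}}\,X_l$$
with i.i.d. standard normal $X_l$. We round the initial value, and the result of each step, to the nearest multiple of $\eta/(2G)$ in $[-2L,2L]$. Each arm becomes a Markov chain with $\mathrm{poly}$ states. Let $\tilde U$ be the lazy scores computed from these chains. We evaluate
$$1+\sum_{l\le G}(s_{l+1}-s_l)\,\mathbb P\big(\Psi_i(\tilde U)>s_l\big) \tag{4}$$
as an estimate of $\mathbb E\,T_i(n)$.

Each probability in (4) is that of event (2). Dynamic programming gives the law of $\min_{s\le m}\tilde U_i(s)$. For each of its $\mathrm{poly}$ values $x$, it also gives the laws of the independent variables $\tau_j(x)$. We convolve these laws one at a time. After each convolution, we round the values of the distribution function down to powers of $e^{-\varepsilon/K}$, and to zero below $\varepsilon/(Kn)$. The function then always has $\mathrm{poly}$ jumps.

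### 4.2 Evaluating TS

**Skipping rounds.** Suppose that the checkpoint values of $B$ have been drawn. Until some arm reaches its next checkpoint, the lazy agent draws arms i.i.d. from a fixed distribution $p$. We draw multinomial counts for all remaining rounds. If no arm reaches a checkpoint, the run is complete.

Otherwise, we bisect to find the first round in which one does. This is possible because, given the counts in a range of rounds, the counts in its first half are multivariate hypergeometric. We keep the counts up to that round, update $p$, and repeat. There are at most $KG$ repetitions.

Each $p_i$ is the integral of one normal density times $K-1$ normal distribution functions. To compute it to accuracy $\zeta$, cut the line at the points that lie an integer number of standard deviations from one of the means, up to $O(\sqrt{\log(K/\zeta)})$ of them. On each piece, every factor is either almost constant or has an argument that varies by at most one. Taylor polynomials of degree $O(\log(K/\zeta))$ then suffice. The cost is polynomial in $K$ and $\log(1/\zeta)$. We take $\zeta=1/(n\cdot\mathrm{poly})$, so that with probability $0.99$ the error affects none of the $\mathrm{poly}$ runs in an estimate.

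**Finding rare runs.** Order the arms so that $\mu_1\ge\dots\ge\mu_K$. We say that arm $j$ *dips by $a$* if $B_j(s)\le-a\sqrt s$ at some checkpoint $s\le n$. Let
$$a_{jkl}=\gamma\sqrt{2l}+\mu_j-\mu_k,\qquad k_0=\lceil\gamma_0^{-2}\rceil+1 .$$
For $2\le k\le K$ and integers $0\le l\le\log n$, proposal $(k,l)$ is as follows. Independently for each $j\le\min\{k-1,k_0\}$, choose a checkpoint $s$ uniformly, and draw $B_j$ conditionally on $B_j(s)\le-a_{jkl}\sqrt s$. Draw the other arms from their true law. The density of this proposal relative to the true law is
$$f_{kl}(B)=\prod_{j\le\min\{k-1,k_0\}}\frac{\#\{\text{checkpoints }s:\ B_j(s)\le-a_{jkl}\sqrt s\}}{G\,\bar\Phi(a_{jkl})}. \tag{5}$$
Let $f$ be the average of all $f_{kl}$ and the constant $1$. We draw $B$ from this mixture, simulate the lazy agent, and record
$$X=\frac{1}{f(B)}\sum_i\Delta_iT_i(n).$$
The estimate is the mean of $\mathrm{poly}$ independent copies of $X$.

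## 5 Analysis

In this section, $R=R(A_\gamma,\mu)$. We start with UCB.

**Lemma 6.** *The procedure of Section 4.1 is deterministic, takes $\mathrm{poly}$ operations, and returns $(1+O(\varepsilon))R$.*

*Proof.* On the typical event, the rounding errors in each chain add up to at most $\eta/4$. With (3), this gives $|\tilde U_j(s)-U_j(s)|\le\eta/\sqrt s$. By monotonicity, $\Psi_i(\tilde U)$ lies between $\Psi_i(U^-)$ and $\Psi_i(U^+)$. So Lemma 2 gives $\mathbb E\Psi_i(\tilde U)=e^{\pm\varepsilon}\mathbb E\,T_i(n)$.

Expression (4) is the expectation of $\Psi_i(\tilde U)$ rounded up to a checkpoint, which adds a factor of at most $1+\omega$. The rounded convolutions replace each probability $x$ by a value in $[e^{-\varepsilon}x-\varepsilon/n,\,x]$. Since (4) is at least one, the total relative error is $O(\varepsilon)$. ∎

For TS, we need to show that the proposals cover every way in which the regret can be large. For $\Delta_i>0$, let $H_i=1+\Delta_i^{-2}$. Choose $k(i)\in\{2,\dots,i\}$ with $\mu_{k(i)-1}-\mu_{k(i)}\ge\Delta_i/K$. It exists because these differences sum to $\Delta_i$.

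The next two lemmas are proved in Appendix B. The first says that large regret requires dips. The second says that dips contribute to the regret.

**Lemma 7.** *There is $\Lambda\le\mathrm{poly}$, with $\Lambda\ge K^2$, such that the following holds for lazy TS outside a negligible event. For every $i$ with $\Delta_i>0$ and every integer $l\ge0$, if $T_i(n)\ge\Lambda H_ie^l$, then each arm $j<k(i)$ dips by $a_{j,k(i),l}$.*

**Lemma 8.** *Consider exact TS and an arm $k$ with $\Delta_k>0$.*

*(a) $\Delta_k\min\{n,H_k\}\le\mathrm{poly}\cdot R$.*

*(b) If $k\le k_0$, $l\ge0$ and $H_ke^l\le n$, then $\Delta_kH_ke^l\prod_{j<k}\bar\Phi(a_{jkl})\le\mathrm{poly}\cdot R$.*

**Lemma 9.** *The procedure of Section 4.2 takes $\mathrm{poly}$ operations and returns $(1+O(\varepsilon))R$ with probability at least $3/4$.*

*Proof.* The mean of $X$ is the regret of the lazy agent, which is $e^{\pm\varepsilon}R$ by Theorem 4. We show that $X\le\mathrm{poly}\cdot R$ on the event of Lemma 7.

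Fix $i$ with $\Delta_i>0$. If $T_i(n)<\Lambda H_i$, its term is bounded by Lemma 8(a), because $f\ge1/\mathrm{poly}$. Otherwise, let $l=\lfloor\log(T_i(n)/(\Lambda H_i))\rfloor$ and $k=k(i)$. By Lemma 7, all numerators in (5) are at least one. So
$$\frac{\Delta_iT_i(n)}{f(B)}\le\mathrm{poly}\cdot\Delta_iH_ie^l\prod_{j\le\min\{k-1,k_0\}}\bar\Phi(a_{jkl}).$$
If $k>k_0$, the product is at most $e^{-k_0\gamma^2l}\le e^{-l}$, and Lemma 8(a) applies because $H_i\le n$. If $k\le k_0$, we use $\Delta_i/K\le\Delta_k\le\Delta_i$. This gives $\Delta_iH_i\le K\Delta_kH_k$ and $H_ke^l\le K^2H_ie^l\le n$, so Lemma 8(b) applies.

By Chebyshev's inequality, $\mathrm{poly}$ copies estimate the contribution of this event to within $\varepsilon R$, with probability $0.9$. The complement contributes at most $n\max_i\Delta_i\cdot(\varepsilon/10n)^2\le\varepsilon R/100$ to the mean of $X$. By Markov's inequality, it contributes at most $\varepsilon R$ to the estimate with probability $0.99$. ∎

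These lemmas yield our second main result.

**Theorem 10 (Tuning).** *Consider unit-variance Gaussian rewards, and either UCB with $\Gamma=[0,1]$ or TS with $\Gamma=[\gamma_0,1]$. Let $\mathcal P$ be uniform over $S$ given instances in $\mathbb R^K$, and let $\varepsilon,\delta\in(0,1/2]$. In*
$$S\,(K\log n/\varepsilon)^{C}\,\log(S/\delta)$$
*operations, we can compute a width $\hat\gamma$ and a step function $\hat R$ such that, with probability at least $1-\delta$,*
$$R_{\hat\gamma}\le(1+\varepsilon)\inf_{\gamma\in\Gamma}R_\gamma\qquad\text{and}\qquad|\hat R_\gamma-R_\gamma|\le\varepsilon R_\gamma\ \text{ for all }\gamma\in\Gamma .$$
*For UCB, $C$ is absolute and the algorithm is deterministic. For TS, $C$ depends only on $\gamma_0$. If $\mathcal P$ is instead uniform on $[0,1]^K$, a randomized algorithm has the same guarantee with $S=1$ in the cost.*

*Proof.* Run Algorithm 1 with $\varepsilon$ divided by a large constant. The grid has $\mathrm{poly}$ widths. For TS, replace each estimate by the median of $O(\log(S\cdot\mathrm{poly}/\delta))$ repetitions. By Lemmas 6 and 9, all estimates are accurate with probability $1-\delta$, and so are their averages. Extend $\hat R$ from the grid by nearest neighbors. Corollary 5 gives both claims. Appendix C treats the uniform distribution on $[0,1]^K$. ∎

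### 5.1 Discussion

Theorem 10 makes no assumption on the gaps or on the shape of $R_\gamma$. The error is relative, which matters because the regret ranges from logarithmic to linear in $n$ as the width varies. With $S=1$, the theorem computes the expected regret of UCB or TS in time polynomial in the number of digits of the horizon.

Theorem 4 also applies to deployed algorithms. Rounding, stale statistics and inexact posterior samples are all covered, as long as they satisfy (1). For instance, lazy TS changes its posterior only $\mathrm{poly}(K,\log n,1/\varepsilon)$ times. It still has the regret of TS, up to a factor $e^\varepsilon$, on every instance.

Theorem 10 is about computation. For a general prior, it does not say how many sampled instances make the empirical Bayes regret close to the true one. The exponents in our proofs are large, and we make no claim about practical speed.

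## 6 Related Work

Our problem is due to Hsu et al. [10], who solve it by noisy ternary search under a unimodality assumption. Kveton et al. [17] optimize bandit policies by gradient ascent. Sharma and Suggala [21] bound the number of instances needed for tuning, and tune UCB by enumerating the discontinuities of its realized regret. Guo et al. [5] select widths using ensembles of simulators. They also show that, on a fixed two-armed Gaussian instance, a width $0<\gamma<1$ gives regret $n^{1-\gamma^2+o(1)}$. These methods allow more general rewards than ours, but all of them process runs of length $n$. To our knowledge, no earlier method evaluates UCB or TS to arbitrary relative accuracy, on every instance, in time polylogarithmic in $n$.

Another line of work describes these algorithms by diffusion limits [4, 11, 15] or by precise asymptotics of the pull counts [7, 8]. Such descriptions become exact as the horizon grows. In comparison, our error can be made arbitrarily small at any given horizon, and it includes the rare runs studied by Fan and Glynn [3].

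Regret bounds are known for batched TS [12, 13] and for TS with approximate sampling [19]. Phan et al. [20] show that inference errors that are small in $\alpha$-divergence can cause linear regret. These results concern regret rates. Theorem 4 compares the actual regrets of two algorithms, in both directions and with a ratio close to one.

Several of our tools come from elsewhere. Geometric checkpoints appear in UCB2 [2]. The description of an index policy by running minima is classical [23]. Steering one process toward another, and paying for the control by a change of measure, is the generalized coupling method [6, 16]. The comparison of pull probabilities in Lemma 7 follows Agrawal and Goyal [1]. The proposals (5) follow Karp, Luby and Madras [14], and an approximation scheme for sums of independent variables was given by Li and Shi [18]. The feedback law, the potential and the noise coupling in Appendix A are, as far as we know, new.

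## 7 Conclusions

We show that the widths of UCB and TS in Gaussian bandits can be tuned to relative error $\varepsilon$ in time polylogarithmic in the horizon, with the width of TS bounded away from zero. The reason is that both algorithms are stable under small errors in their scores.

Several questions remain. First, the exponent for TS depends on $\gamma_0$, and we do not know if it must. Second, with Bernoulli rewards the regret of UCB is piecewise constant in the width [21], so stability needs a different form. Finally, our feedback uses one control per arm. In linear bandits, there are fewer controls than entries of the covariance matrix, and stability is open.

## Appendix A: Proof of Lemma 3

We use the following standard bound here and in Appendix B.

**Lemma 11.** *Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. Outside a negligible event, all partial sums satisfy $\sum X_t\le2\sum m_t+L^2$ and $\sum m_t\le2\sum X_t+2L^2$.*

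*In particular, suppose that $\mathbb P(E_t\mid\text{past})\le\alpha\,\mathbb P(I_t=i\mid\text{past})$ for adapted events $E_t$. Outside a negligible event, $E_t$ occurs in at most $4\alpha(x+L^2)+L^2$ of the rounds that start with $T_i$ in a fixed set of $x$ integers.*

*Proof.* Apply Ville's inequality to the supermartingales $\exp\sum(X_t-2m_t)$ and $\exp\sum(m_t/2-X_t)$. For the last claim, use the first bound for $E_t$ and the second for the at most $x$ pulls of arm $i$. ∎

### A.1 Preliminaries

Let $N=\lceil(KL/\varepsilon)^{C'}\rceil$ for a large constant $C'$. We write $\tilde O(x)$ for a quantity of absolute value at most $(KL)^Cx$, where $C$ does not depend on $C'$. Set
$$\kappa=N,\qquad k=N^4,\qquad w=N^{-8},\qquad d=N^{-10},\qquad M=N^{17}.$$
These are the feedback gain, the block length, the relative epoch length, the tracking tolerance, and a count threshold. We assume $\eta\le d$.

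Let $A$ be the approximate agent, with its own randomness drawn in advance. We make two changes.

1. At the first round in which $A$ would violate (1), it switches to exact TS. Now (1) always holds, and $\mathbb E\,T_i(n)$ has changed by at most $\varepsilon/10$.
2. In both $A$ and TS, we extend the log-density of $Z_{t,i}$ linearly outside $[-L,L]$ and renormalize. The effect in total variation is negligible, and the log-density is now $L$-Lipschitz.

We drop the round index. Probabilities of events in a round are conditional on everything generated before it. Let $\sigma_i=T_i^{-1/2}$.

Consider scores $\vartheta_i=m_i+\gamma\tilde\sigma_iZ_i$, with predictable $m_i$ and $\tilde\sigma_i\in[\sigma_i/2,2\sigma_i]$. Let $\pi_i(\vartheta)$ be the probability that arm $i$ has the highest score. By the Lipschitz property,
$$\text{shifting each }m_j\text{ by }x_j\sigma_j\text{ changes every }\pi_i\text{ by a factor of at most }\exp\Big(\frac{2L}{\gamma}\sum_j|x_j|\Big). \tag{6}$$

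Call arm $i$ *$x$-contested* for $\vartheta$ if both of the following hold:

- $\vartheta_i+x\sigma_i\ge\vartheta_j-x\sigma_j$ for all $j\ne i$;
- $\vartheta_i-x\sigma_i\le\vartheta_j+x\sigma_j$ for some $j\ne i$.

This event is the difference of two nested events, each saying that $i$ wins after a shift. So for $x\le1/N$, (6) gives
$$\Pr(i\text{ is }x\text{-contested for }\vartheta)\le\tilde O(x)\,\pi_i(\vartheta). \tag{7}$$
Likewise, (1) and (6) show that the arm $I$ pulled by $A$ satisfies $\Pr(I=i)\ge\pi_i(\theta)/2$.

### A.2 The Coupling

We construct the run of $A$ together with a shadow run, whose quantities carry primes. Let $e_i=T_i'-T_i$. Arm $i$ is *small* if $T_i<M$.

Noise is generated ahead of its use. For arm $i$, it is known up to position $F_i\ge T_i$ in the run of $A$, and up to $F_i'\ge T_i'$ in the shadow. Initially $F_i=F_i'=M$, and these $M$ values are shared. Dropping the arm index, define
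$$J=[B'(F')-B'(T')]-[B(F)-B(T)],\qquad r=B'(F')-B(F)+\kappa\frac{F'-F}{\sqrt F}.$$
So $J$ is the difference in unread noise, and $r$ is the distance from the feedback target.

**Arm steps.** Draw $Z$, and let $A$ pull its arm $I$. Let $\theta'$ be the TS scores of the shadow, computed with the same $Z$. Put $\bar\theta_i=\theta'_i+J_i/T_i'$, and let $\bar I$ maximize $\bar\theta$.

The shadow pulls $I'=I$ if $\|Z\|_\infty\le L$ and at least one of $I,\bar I$ is small. Otherwise it pulls $I'=\bar I$. Let $q$ be the conditional law of $I'$, and let $p=\pi(\theta')$. The cost of the step is $\sum_i(q_i-p_i)^2/p_i$.

**Block steps.** After the counts are updated, consider each arm with $T>F$ or $T'>F'$. Let $\ell=e-(F'-F)$. We append $k$ noise values for $A$ and $k+\ell$ for the shadow, which restores $F'-F=e$. The two block sums are
$$\sqrt k\,X\qquad\text{and}\qquad\sqrt{k+\ell}\,X+v,$$
for a fresh $X\sim\mathcal N(0,1)$. The deviations from the block averages are distributed as in a standard normal sample, independently of $X$. They are identical in the two blocks if $\ell=0$, and independent otherwise. The cost of the step is $v^2/(k+\ell)$.

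To define the drift $v$, we group the blocks of each arm into *epochs*. An epoch that starts with $F=F_0$ and $r=r_0$ has $h=\lceil wF_0/k\rceil$ blocks, each with $v=-r_0/h$. Note that $wF_0\le hk\le2wF_0$.

**Stopping.** For each arm, let
$$y=\sqrt T\Big(\frac{B'(T')+J}{T'}-\frac{B(T)}T\Big)+\kappa\frac eT .$$
The control stops as soon as one of the following occurs.

- **(S1)** At the start of a round, some arm violates $|e|\le dT$, $|y|\le L^2d$, or $|J|\le N^{-6}\sqrt T$.
- **(S2)** An arm step has just used $\|Z\|_\infty>L$.
- **(S3)** The next block would have $|\ell|>k/2$.
- **(S4)** The next step would raise the total cost above $N^{-1/2}$.

Afterwards, the shadow draws its arms from $p$, and all new noise is independent standard normal.

Call this law $\mathbb Q$. Define $\mathbb P$ by reweighting each controlled arm step by $p_{I'}/q_{I'}$, and each controlled block step so that $X+v/\sqrt{k+\ell}$ is standard normal.

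Variables that are revealed in an adaptive order, each with a fixed law given everything revealed before, are independent with those laws. So under $\mathbb Q$, the first run is a true run of $A$, and the shadow's noise with the drifts removed is i.i.d. standard normal. Under $\mathbb P$, the shadow is a true run of TS. For this last claim, represent each draw from $p$ by a uniform variable and apply the same fact.

We show that under $\mathbb Q$, outside a negligible event, the control never stops. All bounds below concern the steps taken before it stops. We work on the typical event for $Z$, for $B$, and for $B'$ with the drifts removed. This excludes (S2).

### A.3 The Counts Stay Close

Let $g_i=e_i/T_i^{3/2}$ and $\beta=2L^2d$. By the bounds in (S1), when $\|Z\|_\infty\le L$,
$$|\bar\theta_i-(\theta_i-\kappa g_i)|\le\beta\sigma_i,\qquad|g_i|\le d\sigma_i. \tag{8}$$
Hence if $I\ne\bar I$, both arms are $3\kappa d$-contested, for $\theta$ and also for $\bar\theta$.

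Call a round a *split* if $\|Z\|_\infty\le L$ and $I\ne I'$. It *involves* the arms $i=I$ and $j=I'=\bar I$, neither of which is small. By (1) and (8), for all arms $a$,
$$\theta_i+\beta\sigma_i\ge\theta_a-\beta\sigma_a,\qquad\theta_j-\kappa g_j+\beta\sigma_j\ge\theta_a-\kappa g_a-\beta\sigma_a. \tag{9}$$
Call the split *uphill* if $g_j>g_i$. In that case, (9) shows that $i$ is $\beta$-contested for $\theta$, that $j$ is $\beta$-contested for $\theta-\kappa g$, and that
$$0<g_j-g_i\le2\beta(\sigma_i+\sigma_j)/\kappa. \tag{10}$$

By (6) and (7), a split involves a given arm $a$ with probability at most $\tilde O(\kappa d)\Pr(I=a)$. For an uphill split, the bound is $\tilde O(d)\Pr(I=a)$. Lemma 11 and a union bound give the following, outside a negligible event.

> **(∗)** For every arm $a$ and every interval of $x$ integers, the rounds that start with $T_a$ in the interval contain $\tilde O(\kappa dx+1)$ splits and $\tilde O(dx+1)$ uphill splits that involve $a$.

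Let $V=\sum_a|e_a|^3/T_a^3$. It starts at zero and can increase only in a split. For integers $e$, we have $|e\pm1|^3\le|e|^3\pm3e|e|+3|e|+1$. So a split increases $V$ by at most
$$3\big(g_j|g_j|-g_i|g_i|\big)+4d\,(T_i^{-2}+T_j^{-2}).$$
The first term is positive only for uphill splits. By (8) and (10), it is then at most $12(\beta d/\kappa)(T_i^{-1}+T_j^{-1})$. We sum over arms and over dyadic ranges of counts above $M$. By (∗),
$$V\le\tilde O(d^3/\kappa)+\tilde O(\kappa d^2/M)=\tilde O(d^3/N)<d^3 .$$
Therefore $|e_a|\le dT_a$ after every controlled round.

### A.4 The Feedback Stays on Target

Fix an arm. Its block steps divide the rounds into *periods*. Before its first block, every round starts with $e=J=y=0$.

**Lags.** Since $\kappa dk\le1$, (∗) bounds the number of splits that involve the arm, over any $2k+1$ consecutive counts, by some $D=\tilde O(1)$ with $D\ge1$. We claim that every round after the first block starts with $F-2k\le T\le F$, and that $|e-(F'-F)|\le D$ at all times.

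The first block has $|\ell|\le1$. A block is triggered when $T=F+1$ or $T=F+1-\ell$. So if $|\ell|\le D$, then $T$ is within $2k$ of the new value of $F$. During the next period, $e$ moves away from $F'-F$ only through splits, and there are at most $D$ of them. This proves the claim by induction and excludes (S3).

**Residual.** In an epoch that starts at $F_0$, (∗) and $\kappa dwM=1$ give $\sum|\ell|=\tilde O(\kappa dwF_0)$. After $j\le h$ blocks, $r$ equals $(1-j/h)r_0$ plus two terms.

The first term is the martingale $\sum(\sqrt{k+\ell}-\sqrt k)X$. Its increments are conditionally Gaussian, with total variance at most
$$\sum\ell^2/k\le D\sum|\ell|/k=\tilde O(d^2F_0/N).$$
Outside a negligible event, it stays within $\tilde O(d\sqrt{F_0/N})$ in every epoch.

The second term is the change in $\kappa(F'-F)/\sqrt F$. Since $|F'-F|\le dF$ by Section A.3, it is $\tilde O(\kappa^2dw\sqrt{F_0})=\tilde O(N^{-6}d\sqrt{F_0})$.

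The two terms sum to at most $d\sqrt{F_0}/2$ in absolute value. Initially $r=0$, so $|r|\le d\sqrt F$ at all times. It follows that
$$|v|\le\frac{dk}{w\sqrt M}=N^{-13/2}.$$
An epoch costs at most $2r_0^2/(hk)\le2d^2/w$, and there are $\tilde O(1/w)$ epochs. So all block steps together cost $\tilde O(N^{-4})$.

**Condition (S1).** By definition, $B'(T')+J=B(T)+r-\kappa(F'-F)/\sqrt F$. Hence
$$y=\sqrt T\,B(T)\Big(\frac1{T'}-\frac1T\Big)+\frac{r\sqrt T}{T'}+\kappa\Big(\frac eT-\frac{(F'-F)\sqrt T}{T'\sqrt F}\Big).$$
In absolute value, the three terms are at most $2Ld$, $2d$, and $C\kappa(d^2+dk/M+D/M)\le d$. So $|y|\le L^2d$.

Each run has at most $3k$ unread values, which come from a bounded number of blocks. So $|J|=\tilde O(\sqrt k)$ and $|J|/\sqrt T=\tilde O(N^{-13/2})$. Together with Section A.3, this excludes (S1).

**Unread noise.** Let $x_i=|J_i|/\sqrt{T_i}$ at the start of a round. We need one more bound,
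$$\sum_{\text{rounds}}x_{I'}^2=\tilde O(1/N). \tag{11}$$
Call a period *clean* if no split involves the arm in this period or the previous one. In a clean period, the current block has $\ell=0$. The unread values are the last $F-T$ values of this block in both runs. So $|J|\le|v|$, and clean periods contribute $\tilde O(N^{-13})$ to (11).

By (∗), at most $\tilde O(\kappa dx+1)$ other periods meet a range $T\in[x,2x]$ with $x\ge M$. Each has at most $2k+1$ shadow pulls of the arm, and each pull contributes $\tilde O(k/x)$. The total is $\tilde O(\kappa dk^2+k^2/M)=\tilde O(1/N)$, which proves (11).

### A.5 The Arm Steps Are Cheap

Let $\bar p=\pi(\bar\theta)$ be the law of $\bar I$. We compare $q$ with $\bar p$, and then $\bar p$ with $p$.

The event $I'\ne\bar I$ requires $\|Z\|_\infty\le L$ and $I\ne\bar I$, with one of these two arms small. By (7) and the remark after (8),
$$|q_i-\bar p_i|\le\tilde O(\kappa d)\,\bar p_i,\qquad\|q-\bar p\|_1\le\tilde O(\kappa d)\Pr(I\text{ is small}).$$
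So $\sum_i(q_i-\bar p_i)^2/\bar p_i\le\tilde O(\kappa^2d^2)\Pr(I\text{ is small})$. Small arms are pulled at most $KM$ times. By Lemma 11, the sum over rounds is $\tilde O(\kappa^2d^2M)=\tilde O(1/N)$.

We pass from $p$ to $\bar p$ by shifting one mean at a time. By (6), the shift of arm $j$ changes every probability by a relative amount $\tilde O(x_j)=\tilde O(N^{-6})$. In particular, $q$ and all intermediate laws are within a factor two of $p$.

Under this shift, the probabilities of all arms other than $j$ move in the same direction. So the $\ell_1$ change is twice the change for arm $j$, which is $\tilde O(x_j)q_j$. Multiplying the two bounds, and using the Cauchy–Schwarz inequality over the $K$ shifts, we get
$$\sum_i\frac{(\bar p_i-p_i)^2}{p_i}\le\tilde O\Big(\sum_jx_j^2q_j\Big).$$
Apply Lemma 11 to $N^{12}x_{I'}^2\in[0,1]$. By (11), the sum over rounds is $\tilde O(1/N)$.

The total cost so far is thus $\tilde O(1/N)$, and the next step costs $\tilde O(N^{-12})$. This excludes (S4).

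### A.6 Conclusion

Outside a $\mathbb Q$-negligible event, none of (S1)–(S4) can be the first to occur. So the control never stops, and $|T_i'(n)-T_i(n)|\le d\,T_i(n)$.

On every path, the total cost is at most $N^{-1/2}$ by (S4). The bounds in (S1) alone give $|q_i/p_i-1|=\tilde O(N^{-6})$ in every controlled round. So Lemma 1 applies with $\rho=N^{-1/4}$, and
$$\mathbb E_{\mathbb Q}T_i'(n)=e^{\pm\varepsilon/2}\,\mathbb E_{\mathbb P}T_i'(n).$$
The expectation on the right is that of TS. The one on the left is within a factor $e^{\varepsilon/10}$ of $\mathbb E_{\mathbb Q}T_i(n)$, which is that of $A$. Undoing the two changes of Section A.1 proves the lemma. ∎

## Appendix B: Rare Runs of Thompson Sampling

### B.1 Proof of Lemma 7

On the typical event, every lazy score of arm $j$ is within $3L/\sqrt{T_j}$ of $\mu_j$. Fix $i$ and $l$, let $k=k(i)$, and fix $j<k$. Let $\Lambda$ be a large power of $KL$, and put
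$$m=\Lambda H_ie^l,\qquad h=40K^2L^2H_i,\qquad x=\mu_k+5L/\sqrt m .$$
We may assume $m\le n$, so that $\sqrt{2l}\le L$.

Suppose that $T_i(n)\ge m$. Then at least $m/3$ rounds pull arm $i$ with $T_i\ge m/2$. In these rounds, all scores are at most $x\le\mu_k+\Delta_i/(2K)$. They also have $T_j<h$. Otherwise the score of $j$ would exceed $\mu_j-\Delta_i/(2K)\ge x$.

Let $\pi_t$ be the conditional probability that the score of $j$ exceeds $x$. The scores are conditionally independent, so
$$\mathbb P(\text{all scores}\le x\mid\text{past})\le\mathbb P(I_t=j\mid\text{past})/\pi_t .$$
Let $\pi=20h/m\le1$. By Lemma 11, at most $6h/\pi<m/3$ rounds have $T_j<h$, $\pi_t\ge\pi$, and all scores at most $x$. So some round has $T_j<h$ and
$$\pi_t<\pi=800K^2L^2e^{-l}/\Lambda\le\bar\Phi\big(\sqrt{2l}+1/L\big).$$
The checkpoint $s<h$ used by arm $j$ in that round satisfies
$$\frac{B_j(s)}{\sqrt s}<-\gamma\sqrt{2l}-\frac\gamma L-(\mu_j-\mu_k)\sqrt s+5L\sqrt{\frac hm}\le-a_{jkl}.$$
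A union bound over $i$, $j$ and $l$ completes the proof. ∎

### B.2 Proof of Lemma 8(a)

Let $m=\min\{n,\lfloor(2K\Delta_k)^{-2}\rfloor\}$. If $m<K$, then $H_k\le1+4K^3$, and the claim follows from $R\ge\Delta_k$.

Otherwise, $m\ge\min\{n,H_k\}/(16K^2)$, and some arm $j$ has $\mathbb E\,T_j(m)\ge m/K$. If $\Delta_j\ge\Delta_k$, we are done. If not, swap the means of $j$ and $k$. The laws of the first $m$ rounds under the two instances have divergence at most $m\Delta_k^2/2$. By Pinsker's inequality, their total variation distance is at most $1/(4K)$. By the symmetry of TS, $\mathbb E\,T_k(m)\ge m/K-m/(4K)$. ∎

### B.3 Proof of Lemma 8(b)

By part (a), we may assume $e^l\ge L^{C_1}$ for a large constant $C_1$. Let $z=\sqrt{2l}\le L$ and
$$b=\max\{1,\lfloor(L\Delta_k)^{-2}\rfloor\},\qquad b_-=\lceil bL^{-C_2}\rceil,\qquad b_+=4L^4b,\qquad m=\lfloor be^l/L^3\rfloor,$$
where $C_2$ is chosen below. Then $H_k/(CL^2)\le b\le H_k$ and $4kb\le m\le n$.

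Let $\mathcal Z$ be the set of integers in $[b,b+b/L^2]$, and let $\hat\mu_{j,s}=\mu_j+B_j(s)/s$. We will trap every arm $j<k$ at or below the counts in $\mathcal Z$ for $m$ rounds.

**The noise event.** Let $\lambda=4\sqrt{\log L}$. We require the following.

1. For each $j<k$: $\hat\mu_{j,s}\le\mu_k-\gamma z/\sqrt b$ for $s\in\mathcal Z$, and $B_j(s)\le\sqrt b$ for $s\le b$.
2. $B_k(s)\ge-\lambda\sqrt s$ for $s\le n$, and $B_k(s)\ge-\sqrt s$ for $b_-\le s\le b_+$.

If $b=1$, the first condition in item 1 has probability $\bar\Phi(a_{jkl})$. If $b\ge2$, then $\mu_j-\mu_k\le1/(L\sqrt b)$. The condition then follows from
$$B_j(b)\le-(\gamma z+4/L)\sqrt b\qquad\text{and}\qquad\max_{s\in\mathcal Z}B_j(s)-B_j(b)\le\sqrt b/L .$$
Its probability is at least $c\,\bar\Phi(\gamma z+4/L)\ge c\,\bar\Phi(a_{jkl})$. The second condition in item 1 has probability at least $c$.

In item 2, the first condition has probability at least $1/2$, by the maximal inequality on dyadic ranges. The second holds if $B_k(b_-)\ge0$ and the walk does not then drop by more than $\sqrt{b_-}$. By the reflection principle, this has probability at least $c\sqrt{b_-/b_+}$.

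Harris' inequality [9] states that two increasing events, or two decreasing events, of independent variables are nonnegatively correlated. It applies to the two conditions on each arm. Since $k\le k_0$, the noise event has probability at least $L^{-C}\prod_{j<k}\bar\Phi(a_{jkl})$.

Fix noise in this event and an arm $j<k$. Let $p_j$ and $p_k$ be the conditional probabilities of pulling $j$ and $k$ in a round.

**Arm $k$ keeps up.** Let $b\ge2$, and consider a round with $b/2\le T_j<b$ and $T_k\le b/8$. Write $\hat\mu_j,\hat\mu_k$ for the current averages. We have $\hat\mu_j\le\mu_k+3/\sqrt b$. So $\hat\mu_k\ge\hat\mu_j-(u+2)/\sqrt{T_k}$, where $u=\lambda$ if $T_k<b_-$ and $u=1$ otherwise.

Condition on the scores of the arms other than $j$ and $k$. Write the maximum of these scores and $\hat\mu_j$ as $\hat\mu_j+\gamma x/\sqrt{T_j}$, with $x\ge0$. Arm $j$ wins with probability at most $2\bar\Phi(x)$. Since $T_k\le T_j/4$, arm $k$ wins with probability at least
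$$\tfrac12\bar\Phi\big(x/2+(u+2)/\gamma\big)\ge ce^{-Cu^2}\bar\Phi(x).$$
Thus $p_j\le L^{C_3}p_k$ when $T_k<b_-$, and $p_j\le Cp_k$ otherwise. Neither constant depends on $C_2$.

Let $c_1\le1/8$. The expected number of pulls of $j$ with $b/2\le T_j<b$ and $T_k<c_1b$ is at most $L^{C_3}(b_--1)+Cc_1b$. For $C_2=C_3+1$ and a small constant $c_1$, this is at most $b/(12k)$. Reaching count $b$ takes at least $b/3$ pulls in this range. So arm $j$ reaches $b$ while $T_k<c_1b$ with probability at most $1/(4k)$. For $b=1$, this cannot happen at all.

**Arm $j$ is held.** Consider a round with $T_j\in\mathcal Z$ and $T_k\ge c_1b$, which implies $T_k\ge b_-$. Let $x_0=\mu_k-1/(L\sqrt b)$. Then
$$\mathbb P(\theta_j>x_0)\le\bar\Phi\big(z-1/(\gamma L)\big)\le Ce^{-l}.$$
Any other pull of $j$ requires $\theta_k\le\theta_j\le x_0$, and that all remaining scores are at most $x_0$. Let $\nu$ be the probability of the last event. There are two cases.

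- If $T_k>b_+$, then $\theta_k\le x_0$ requires $\gamma Z_k\le\lambda-2L\le-L$. This has probability at most $e^{-l}$.
- If $T_k\le b_+$, then $\theta_j-\theta_k$ has mean at most $-(\gamma z-C)/\sqrt b$ and variance at most $C/b$. So $\mathbb P(\theta_k\le\theta_j)\le Ce^{-cl}$. Also $p_k\ge\mathbb P(\theta_k>x_0)\,\mathbb P(\theta_j\le x_0)\,\nu\ge c\nu$.

Therefore
$$p_j\le Ce^{-l}+Ce^{-cl}\,p_k\,\mathbf 1\{T_k\le b_+\}.$$
The expected number of such pulls of $j$ in $m$ rounds is at most $Cme^{-l}+Ce^{-cl}b_+\le Cb/L^3$, when $C_1$ is large. Crossing $\mathcal Z$ takes at least $b/L^2$ pulls, which has probability at most $C/L\le1/(4k)$.

By a union bound, with probability at least $1/2$, every arm $j<k$ has $T_j(m)\le2b$. Then at least $m/2$ rounds have a gap of at least $\Delta_k$. Multiplying by the probability of the noise event proves the claim. ∎

## Appendix C: Uniformly Distributed Means

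Let $\mathcal P$ be uniform on $[0,1]^K$. Instances with nearly tied arms are rare but costly, so we oversample them. Let
$$W(\mu)=\sum_{i<j}\min\{n,1/|\mu_i-\mu_j|\}.$$

**Lemma 12.** *For UCB and TS, all $\gamma\in\Gamma$, and all $\mu\in[0,1]^K$,*
$$R(A_\gamma,\mu)\le\mathrm{poly}\cdot W(\mu)\,n^{1-\gamma^2}\qquad\text{and}\qquad R_\gamma\ge n^{1-\gamma^2}/\mathrm{poly}.$$

*Proof.* Order the arms by their means. For the upper bound, it suffices to show that $\mathbb E\,T_i(n)\le\mathrm{poly}\cdot\min\{n,H_i\}\,n^{1-\gamma^2}$ when $\Delta_i>0$.

For lazy TS, Lemma 7 with $j=1$ bounds $\mathbb P(T_i(n)\ge\Lambda H_ie^l)$ by $Ge^{-\gamma^2l}$, plus a negligible term. Sum over $l$ with $\Lambda H_ie^l\le n$, and apply Theorem 4.

For UCB, let $a=\gamma\sqrt{2\log n}$. By the maximal inequality on ranges of ratio $1+L^{-2}$, the probability that $B_1(s)<-a\sqrt s$ for some $s\le n$ is at most $CL^4n^{-\gamma^2}$. Otherwise the score of arm 1 stays at least $\mu_1$. On the typical event, this gives $T_i(n)\le4L^2H_i$.

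For the lower bound, $\Delta_2$ has the $\mathrm{Beta}(1,K)$ distribution. So with probability at least $1/(4L)$, it lies in $[1/(2KL),1/(KL)]$. Fix such an instance.

For TS, if $H_2>n$, then $n\le\mathrm{poly}$ and the bound $R(A_\gamma,\mu)\ge\Delta_2$ suffices. Otherwise, apply Lemma 8(b) with $k=2$ and $l=\lfloor\log(n/H_2)\rfloor$. It gives regret at least $n\,\bar\Phi(a+1/L)/\mathrm{poly}\ge n^{1-\gamma^2}/\mathrm{poly}$.

For UCB, suppose that $B_1(1)<-a-2/L$ and $B_2(s)\ge-s/L$ for all $s$. Then arm 1 is pulled only once, and the regret is at least $(n-1)\Delta_2$. This event has probability at least
$$\bar\Phi(a+2/L)\,\bar\Phi(1)\,(1-e^{-2/L})\ge n^{-\gamma^2}/\mathrm{poly}.\qquad∎$$

Now we complete the proof of Theorem 10. Choose a pair $i<j$ uniformly, and draw all means other than $\mu_i$ uniformly from $[0,1]$. Draw $\mu_i-\mu_j$ from the density proportional to $\min\{n,1/|x|\}$ on $[-1,1]$. On the cube, the resulting $\mu$ has density
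$$\varphi(\mu)=\frac{W(\mu)}{K(K-1)(1+\log n)}.$$
The variable $\mathbf 1\{\mu\in[0,1]^K\}\,R(A_\gamma,\mu)/\varphi(\mu)$ has mean $R_\gamma$. By Lemma 12, it is at most $\mathrm{poly}\cdot R_\gamma$.

So we average $\mathrm{poly}$ copies of it, estimating each $R(A_\gamma,\mu)$ by Lemma 6, or by Lemma 9 with medians. This gives $R_\gamma$ to relative error $O(\varepsilon)$ with probability $3/4$. A further median raises the confidence, and Corollary 5 finishes the proof as before. ∎
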